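# A SHORT PROOF OF THE ADLER–BROWN TAIL BOUNDS FOR THE PINNED BROWNIAN SHEET

Claude

*Autonomous unpublished manuscript*

Let $W_F$ be the Gaussian limit of the empirical process of a distribution function $F$ on $[0,1]^k$ with uniform marginals. Adler and Brown proved that, for large $\lambda$,

$$c(F)\lambda^{2(k-1)}e^{-2\lambda^2}\le P\Big\{\sup_x W_F(x)>\lambda\Big\}\le C(k)\lambda^{2(k-1)}e^{-2\lambda^2},$$

the lower bound under a local nondegeneracy condition. We give short proofs of both inequalities. The upper bound, for $\lambda\ge1$ and with $C(k)=8\cdot185^{k-1}$, follows from the law of the maximum of the Brownian bridge and Doob's inequality. The lower bound is a second moment computation. It requires only that $F$ grow at least linearly in each coordinate near some point at which $F=\frac12$.

*Key words and phrases.* Pinned Brownian sheet, Kolmogorov–Smirnov statistic, Gaussian suprema, second moment method.

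## 1. Introduction

For continuous univariate data, the one-sided Kolmogorov–Smirnov statistic converges in law to the maximum of a standard Brownian bridge $B$, and

$$P\Big\{\max_{[0,1]}B>u\Big\}=e^{-2u^2},\qquad u\ge0; \tag{1.1}$$

see Doob (1949). In $k\ge2$ dimensions the limit is the supremum $M_F$ of a Gaussian field whose law depends on the underlying distribution function (d.f.) $F$. Kiefer and Wolfowitz (1958) bounded the tail of the statistic by $ce^{-\alpha\lambda^2}$, uniformly in $F$, and Kiefer (1961) showed that any $\alpha<2$ will do. Adler and Brown (1986, Theorems 4.1 and 4.2) then found the exact order. For large $\lambda$,

$$c(F)\lambda^{2(k-1)}e^{-2\lambda^2}\le P\{M_F>\lambda\}\le C(k)\lambda^{2(k-1)}e^{-2\lambda^2}. \tag{1.2}$$

The upper bound holds for every continuous $F$. The lower bound holds if, after the marginals are made uniform, $F$ has continuous partial derivatives bounded away from zero near a point at which $F=\frac12$.

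For the upper bound, Adler and Brown estimate the field on small cubes, arrange the cubes in diagonal chains according to their variances, and treat the region of small variance by a general Gaussian tail inequality. For the lower bound they extend an inequality of Goodman (1976) to $k$ dimensions and transfer it to $F$ by two applications of Slepian's (1962) inequality, one of them through a map built with the implicit function theorem.

Later work placed such estimates within general theories. One line, based on metric entropy and concentration, is that of Adler and Samorodnitsky (1987), Samorodnitsky (1991) and Talagrand (1994). Another is the double sum method [Piterbarg (1996)], by which Bai and Kalaj (2018) obtained exact asymptotics for sufficiently regular $F$. These theories reach well beyond (1.2), but a derivation of (1.2) from them rests on a substantial general theorem, together with an analysis of the field near its set of maximal variance.

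Our purpose is to prove (1.2) directly. For the upper bound we cut the cube into about $\lambda^{2(k-1)}$ thin columns. On each column the field is exactly a scaled and time-changed Brownian bridge plus an independent term of size $1/\lambda$. Such a term changes (1.1) by only a constant factor, and adding over the columns finishes the proof. The variance of the field is never examined, since (1.1) already accounts for it. No chaining, concentration or Gaussian comparison theorem is needed, and the constant is explicit. For the lower bound we estimate two moments of the volume of an excursion set.

Several of the ingredients are old. Cutting the cube into strips in order to use a univariate bound goes back to Kiefer (1961). The mesh $\lambda^{-2}$ and the passage to the unpinned sheet are taken from Adler and Brown. Lemma 2.2 is an instance of Cairoli's (1970) maximal inequality, and we include its proof. What we add is the use of an exact mixture decomposition on each column, which allows the strips to be used without any loss in the power of $\lambda$. For the lower bound we claim no new method. It combines the second moment inequality of Chung and Erdős (1952), applied to a sojourn volume [cf. Berman (1992)], with the double sum device of bounding two exceedances by an exceedance of the sum.

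Section 2 contains two lemmas, and Section 3 states and proves the two bounds. We do not revisit Adler and Brown's sharper constants for $k=2$, or the upper–lower class test that they deduce from (1.2). We end this section by fixing notation.

Let $I^k=[0,1]^k$ and $\mathbf 1=(1,\dots,1)$. The order $x\le y$ and the minimum $x\wedge y$ are coordinatewise, and $\|x\|=\sum_i|x_i|$. For any d.f. $F$ on $I^k$, the pinned sheet $W_F$ is the centred Gaussian field with

$$E\{W_F(x)W_F(y)\}=F(x\wedge y)-F(x)F(y). \tag{1.3}$$

The usual transformation of the coordinates reduces any continuous d.f. to one with uniform marginals. For such an $F$ we have $|F(x)-F(y)|\le\|x-y\|$ and $E(W_F(x)-W_F(y))^2\le\|x-y\|$. We take the continuous version of $W_F$ and set $M_F=\sup_{I^k}W_F$.

Apart from (1.1), we use two textbook facts. The first is Doob's inequality, $E\max_{i\le n}X_i^2\le4EX_n^2$ for a nonnegative submartingale $(X_i)$. The second concerns the standard normal tail $\Psi$:

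$$(6v)^{-1}e^{-v^2/2}\le\Psi(v)\le v^{-1}e^{-v^2/2},\qquad v\ge1. \tag{1.4}$$

## 2. Two lemmas

The first lemma is the law of total covariance, written for pinned sheets.

**Lemma 2.1.** *Let $F=(1-s)G+sH$, where $G$ and $H$ are d.f.s on $I^k$ and $0\le s\le1$. If $W_G$, $W_H$ and a standard normal variable $\xi$ are independent, then*

$$\sqrt{1-s}\,W_G+\sqrt s\,W_H+\sqrt{s(1-s)}\,(H-G)\,\xi \tag{2.1}$$

*has the same finite-dimensional distributions as $W_F$.*

**Proof.** The field (2.1) is centred and Gaussian. Its covariance at $x,y$ is

$$F(x\wedge y)-(1-s)G(x)G(y)-sH(x)H(y)+s(1-s)[H(x)-G(x)][H(y)-G(y)].$$

On expanding, the last three terms add up to $-F(x)F(y)$. ∎

The second lemma is a crude estimate, useful because it does not depend on the d.f. To keep all maxima finite we state it on a lattice $L=\{0,2^{-r},2\cdot2^{-r},\dots,1\}^k$, where $r\ge1$ is an arbitrary integer.

**Lemma 2.2.** *For every d.f. $H$ on $I^k$ and every $\theta\ge0$,*

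$$E\exp\Big(\theta\max_LW_H\Big)\le4^ke^{\theta^2/2}. \tag{2.2}$$

**Proof.** Take a Gaussian white noise with variance measure $dH$, and let $Z(x)$ be its value on $[0,x]$. Then $Z(x)-H(x)Z(\mathbf 1)$ is a version of $W_H$ independent of $Z(\mathbf 1)$. For this version $W_H(x)=E\{Z(x)\mid W_H\}$, so by Jensen's inequality it suffices to prove (2.2) with $Z$ in place of $W_H$.

For $0\le j\le k$, let $R_j$ be the maximum of $e^{\theta Z(x)/2}$ over those $x\in L$ with $x_i=1$ for all $i>j$. Fix $j\ge1$. The processes $t\mapsto Z(x_1,\dots,x_{j-1},t,1,\dots,1)$ are all martingales for one filtration, that generated by the noise on $\{y:y_j\le t\}$. Hence, with all coordinates restricted to the lattice,

$$t\mapsto\max_{x_1,\dots,x_{j-1}}\exp\big\{\tfrac12\theta Z(x_1,\dots,x_{j-1},t,1,\dots,1)\big\}$$

is a nonnegative submartingale. Its maximum is $R_j$ and its final value is $R_{j-1}$, so Doob's inequality gives $ER_j^2\le4ER_{j-1}^2$. Therefore

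$$E\exp\Big(\theta\max_LZ\Big)=ER_k^2\le4^kER_0^2=4^ke^{\theta^2/2}.\qquad∎$$

## 3. The upper and lower bounds

In this section $F$ is a d.f. on $I^k$, $k\ge1$, with uniform marginals.

**Theorem 3.1.** *For every such $F$ and every $\lambda>0$,*

$$P\{M_F>\lambda\}\le8\big(4e\lceil16\lambda^2\rceil\big)^{k-1}e^{-2\lambda^2}. \tag{3.1}$$

*In particular, $P\{M_F>\lambda\}\le8\cdot185^{k-1}\lambda^{2(k-1)}e^{-2\lambda^2}$ for $\lambda\ge1$.*

**Theorem 3.2.** *Suppose that there are a point $x^*$ with $F(x^*)=\frac12$, a neighbourhood $N$ of $x^*$ in $I^k$ and a constant $\psi>0$ such that*

$$F(y)-F(x)\ge\psi\|y-x\|\qquad\text{whenever }x,y\in N\text{ and }x\le y. \tag{3.2}$$

*Then there is a $c(F)>0$ such that, for every $\lambda>0$,*

$$P\{M_F>\lambda\}\ge c(F)\lambda^{2(k-1)}e^{-2\lambda^2}. \tag{3.3}$$

**Remark 1.** Adler and Brown's Theorem 4.2 assumes continuous partial derivatives that are at least $\psi$ on $N$. This implies (3.2): shrink $N$ to a box and pass from $x$ to $y$ one coordinate at a time. The same argument covers the hypothesis of their bivariate Theorem 3.2.

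**Remark 2.** For $k\ge2$, the upper bound in (1.2) must be read with $\lambda$ bounded away from zero, since $P\{M_F>\lambda\}\ge\Psi(2\lambda)\to\frac12$ as $\lambda\downarrow0$. The form (3.1) needs no such restriction.

**Proof of Theorem 3.1.** The idea is to separate the small amount of mass that can distinguish points of a column at the same height. The remaining mass produces a one-parameter bridge.

By continuity, on letting $r\to\infty$, it is enough to prove (3.1) with $\max_LW_F$ in place of $M_F$. Put $m=\lceil16\lambda^2\rceil$. The cube is covered by the $m^{k-1}$ columns

$$K=\{x\in I^k: a_i\le x_i\le a_i+1/m\text{ for all }i<k\},\qquad a\in\{0,\tfrac1m,\dots,\tfrac{m-1}m\}^{k-1}.$$

Fix one of them, and let

$$S=\{y\in I^k: a_i<y_i\le a_i+1/m\text{ for some }i<k\}.$$

Since the marginals are uniform, the $F$-probability $s$ of $S$ is at most $(k-1)/m$. Write $F=(1-s)G+sH$, where $G$ and $H$ are the conditional d.f.s given $S^c$ and $S$, respectively. (If either set is null, use the unit mass at the origin for the corresponding d.f.)

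For $x\in K$, the boxes $[0,x]$ and $[0,(a,x_k)]$ differ only inside $S$, to which $G$ gives no mass. Thus $G(x)=G(a,x_k)$ on $K$, and so

$$G(x\wedge y)=G(x)\wedge G(y),\qquad x,y\in K.$$

By (1.3), the restriction of $W_G$ to $K$ may therefore be taken to be $B(G(x))$, where $B$ is a Brownian bridge independent of $W_H$ and $\xi$. Since $|H-G|\le1$ and $\max B\ge0$, the field (2.1) is bounded above on $K\cap L$ by $\beta+Y$, where

$$\beta=\max_{[0,1]}B\qquad\text{and}\qquad Y=\sqrt s\,\Big(\max_LW_H+|\xi|\Big)$$

are independent.

Now $P\{\beta>u\}\le e^{2\lambda^2-4\lambda u}$ for every real $u$. For $u\ge0$ this follows from (1.1) and $(u-\lambda)^2\ge0$, and for $u<0$ the right side exceeds one. Condition on $Y$ and take $u=\lambda-Y$. By Lemma 2.1,

$$P\Big\{\max_{K\cap L}W_F>\lambda\Big\}\le P\{\beta>\lambda-Y\}\le e^{-2\lambda^2}Ee^{4\lambda Y}. \tag{3.4}$$

Set $\theta=4\lambda\sqrt s$, so that $\theta^2\le k-1$. Lemma 2.2 and the inequality $Ee^{\theta|\xi|}\le2e^{\theta^2/2}$ give

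$$Ee^{4\lambda Y}\le2\cdot4^ke^{\theta^2}\le8(4e)^{k-1}.$$

Summing (3.4) over the $m^{k-1}$ columns proves (3.1). If $\lambda\ge1$, then $4em\le68e\lambda^2\le185\lambda^2$, which gives the last assertion. ∎

**Proof of Theorem 3.2.** We apply the second moment method on a band of volume at least a constant times $1/\lambda$, on which the variance of $W_F$ is almost maximal. Write $|\cdot|$ for Lebesgue measure, and $x=(x',x_k)$.

We first construct the band. Choose $\delta>0$ so small that the box $Q=[p,q]=I^k\cap(x^*+[-\delta,\delta]^k)$ lies in $N$. As $x^*$ is neither $0$ nor $\mathbf 1$, it differs from $p$ and $q$, and (3.2) gives $F(p)<\frac12<F(q)$. Hence $F(z)=\frac12$ at some interior point $z$ of $Q$. By (3.2) and continuity, there are a $\lambda_0\ge2$ and a box $U\subset[p',q']$ about $z'$, with $|U|>0$, such that

$$F(x',p_k)\le\frac12-\frac1{2\lambda_0},\qquad F(x',q_k)\ge\frac12+\frac1{2\lambda_0},\qquad x'\in U.$$

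(When $k=1$, read $|U|=1$.) For $\lambda\ge\lambda_0$ put

$$A=\Big\{x\in Q:\big|F(x)-\tfrac12\big|\le\frac1{2\lambda}\Big\}.$$

For each $x'\in U$, the function $F(x',\cdot)$ crosses the whole interval $[\frac12-\frac1{2\lambda},\frac12+\frac1{2\lambda}]$ on $[p_k,q_k]$, and it has Lipschitz constant one. Consequently

$$|A|\ge|U|/\lambda. \tag{3.5}$$

Let $V=|\{x\in A:W_F(x)>\lambda\}|$ and $\rho=\lambda^{-1}e^{-2\lambda^2}$. For $x\in A$,

$$\operatorname{var}W_F(x)=\tfrac14-\big(F(x)-\tfrac12\big)^2\ge\tfrac14(1-\lambda^{-2}).$$

Since $\lambda\ge2$, it follows that $\lambda^2/\operatorname{var}W_F(x)\le4\lambda^2+6\le9\lambda^2$. So (1.4) yields

$$EV\ge c_0\rho|A|,\qquad c_0=e^{-3}/18. \tag{3.6}$$

For $x,y\in Q$, put $d=F(x)+F(y)-2F(x\wedge y)$. Applying (3.2) to $x\wedge y\le x$ and to $x\wedge y\le y$ shows that $d\ge\psi\|x-y\|$. Moreover, by (1.3),

$$\operatorname{var}\big(W_F(x)+W_F(y)\big)=1-d-\big(1-F(x)-F(y)\big)^2\le\frac1{1+d}.$$

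If both values exceed $\lambda$, their sum exceeds $2\lambda$. Hence, by (1.4),

$$P\{W_F(x)>\lambda,\ W_F(y)>\lambda\}\le\Psi\big(2\lambda\sqrt{1+d}\big)\le\rho\,e^{-2\psi\lambda^2\|x-y\|}.$$

Integrating over $x\in A$ and $y\in\mathbb R^k$ gives

$$EV^2\le\rho|A|(\psi\lambda^2)^{-k}. \tag{3.7}$$

The Cauchy–Schwarz inequality and (3.5)–(3.7) now show that, for $\lambda\ge\lambda_0$,

$$P\{M_F>\lambda\}\ge P\{V>0\}\ge\frac{(EV)^2}{EV^2}\ge c_0^2\rho|A|(\psi\lambda^2)^k\ge c_0^2\psi^k|U|\,\lambda^{2(k-1)}e^{-2\lambda^2}.$$

Finally, for $0<\lambda<\lambda_0$ we have $P\{M_F>\lambda\}\ge P\{W_F(x^*)>\lambda_0\}=\Psi(2\lambda_0)$, while $\lambda^{2(k-1)}e^{-2\lambda^2}\le\lambda_0^{2(k-1)}$. Decreasing the constant if necessary gives (3.3) for all $\lambda>0$. ∎
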